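# The Cost of a Missing Sensor: Worst-Case Sample Size for Identifiability of Noiseless Mixtures of Uniform Finite Alphabet Sources

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $P$ linearly independent, noiseless mixtures of $N$ sources whose values are independent and uniform on a known real alphabet of fixed size $k$. The unknown mixing matrix is only assumed to map different source vectors to different mixture values. We prove that $N+\sqrt P\,k^{N-P}$ observations, times a factor polylogarithmic in this number, identify the matrix and the sources up to relabelling, with high probability. For equally spaced alphabets, which include all binary ones, order $N+\sqrt P\,k^{N-P}$ is also necessary in the worst case, even for probability weights. In the upper bound, $P$ may be replaced by the rank $r\ge P$ of the columns over the field generated by the normalized alphabet, so the result is also informative for a single mixture. The number of sources alone is determined, as the smallest number that fits the data, by $O(N(N-r+1)\log N)$ observations.

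**Index Terms:** Blind source separation, finite alphabet signals, underdetermined mixtures, identifiability, sample complexity.

## I. Introduction

### A. Problem description

In finite alphabet blind source separation one observes

$$X=AS,\qquad A\in\mathbb R^{P\times N},\quad S\in\Omega^{N\times T}. \tag{1}$$

The alphabet $\Omega\subset\mathbb R$ has $k\ge2$ letters and is known. The mixing matrix $A$ and the sources $S$ are unknown. The model is used in digital communications and cancer genetics, and it allows fewer mixtures than sources. Even if $A$ is known, recovery of arbitrary sources requires a positive alphabet separation boundary,

$$ASB(A):=\min_{s\ne s'\in\Omega^N}\|As-As'\|_1>0. \tag{2}$$

Behr and Munk [1] asked how many observations make $A$ and $S$ jointly identifiable under (2). Their criterion waits for $N$ particular source vectors to occur. For independent uniform sources this takes about $k^N\log N$ observations, whatever the value of $P$. On the other hand, for binary sources and a matrix of full column rank, order $N$ observations suffice [5].

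We determine what happens in between. For independent uniform sources, an equally spaced alphabet, and the worst matrix of rank $P$ satisfying (2), the required number of observations is

$$N+\sqrt P\,k^{N-P}, \tag{3}$$

up to a factor polylogarithmic in (3). The upper bound holds for every real alphabet. Thus about $\frac12\log_kN$ sensors can be dropped at almost no cost, and each further missing sensor costs a factor of about $k$.

The quantity behind (3) is the number $m\le N-P$ of independent arithmetic relations among the columns of $A$. Our upper bound is stated in terms of $m$. Almost every single mixture has $m=0$, while a single mixture with rational weights has $m=N-1$.

### B. Related work

The separability condition of [1] also underlies the statistical theory in [2], [3]. For full column rank, identifiability goes back to Talwar, Viberg and Paulraj [4]. Slawski, Hein and Lutsik [5] obtain a linear sample size for random binary sources from results on spans of random sign vectors, a subject begun by Odlyzko [6]. In that case their bound is sharper than ours by logarithmic factors. The algorithms in [7], [8] also assume full column rank; see [9] for the exact threshold of the independence condition used in [8].

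A single equation with generic coefficients can do the work of many equations. This idea is exploited in lattice methods for hidden subset sums [10], [11] and for regression [12], and it corresponds to our case $m=0$. Recovery of arbitrary weights from *all* their subset sums is studied in [13]. We know of no earlier subexponential sample bound that covers every matrix satisfying (2), even for $P=N-1$.

Several tools are borrowed. They are the comparison of linear forms through cumulants [14], the study of point sets with equal projections [15], the Kolmogorov–Rogozin inequality [16], sample compression [17], small integer right inverses of random matrices [18], and the partial colouring method of Beck and Spencer [19].

### C. Organisation of the paper

Section II fixes the notion of identifiability, and Section III states the upper and lower bounds. Section IV describes the matrices that reproduce most mixture values of $A$. Section V deduces the upper bound and extends it to Markov sources with uniform stationary law. Section VI treats an unknown number of sources. The remaining proofs are in the Appendix.

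## II. Problem Statement

Throughout, $N\ge2$. The constants $C,c>0$ depend only on $k$ and may change from line to line. We write $a_i,b_i$ for the columns of $A,B$, and $\mathrm{TV}$ for total variation distance. The vector $s$ is uniform on $\Omega^N$. Unless stated otherwise, the columns of $S$ are independent copies of $s$.

A *decomposition* of $X$ is a triple $(B,b_0,S')\in\mathbb R^{P\times N}\times\mathbb R^P\times\Omega^{N\times T}$ with

$$X=BS'+b_0\mathbf 1^\top.$$

Some decompositions differ trivially. One may permute the sources. If $\Omega$ is symmetric, say $\Omega=\tau-\Omega$, one may also reflect source $j$, replacing $(b_j,b_0,S'_{j\cdot})$ by $(-b_j,\,b_0+\tau b_j,\,\tau-S'_{j\cdot})$. A composition of these operations is a *relabelling*.

**Definition II.1.** The pair $(A,S)$ is *identifiable* if every decomposition of $AS$ is a relabelling of $(A,0,S)$. We write $T^*(A)$ for the least $T$ at which this has probability at least $1/2$.

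No condition is placed on the competing decomposition. In particular, identifiability implies uniqueness among the ordered probability weights of [1].

**Remark II.2.** The separability condition of [1] gives uniqueness among separable pairs, as it is stated in [3, Theorem 2.1]. It does not exclude other competitors. For $\Omega=\{0,1\}$, $A=(1,4,10,12)/27$ and $S=I_4$, the data are also explained by $B=(1,3,9,14)/27$, and both matrices satisfy (2). We do not use separability below.

Definition II.1 is invariant under affine changes of the alphabet, so we assume $0,1\in\Omega$. Let $\mathbb K=\mathbb Q(\Omega)$, which is $\mathbb Q$ for an equally spaced alphabet. The *number of relations* of $A$ is

$$m=m(A):=\dim_{\mathbb K}\{z\in\mathbb K^N:Az=0\}\le N-\operatorname{rank}A. \tag{4}$$

We regard $\mathbb R^P$ as a vector space over $\mathbb K$. We will often use that, for fixed $h$, a solution $z\in\mathbb K^N$ of $Az=h$ is determined by $m$ suitably chosen coordinates.

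**Example II.3.** Let $\Omega=\{0,1\}$, $P=3$ and $N=m+3$. Put

$$A=(e_1,2e_1,\dots,2^me_1,\;e_2,\;e_3),\qquad B=(e_1,2e_1,\dots,2^me_1,\;e_2+e_1,\;e_3-e_1).$$

An observation has the form $(y,\sigma_1,\sigma_2)$, with $y$ uniform on $\{0,\dots,2^{m+1}-1\}$. The matrix $B$ explains it unless $y-\sigma_1+\sigma_2$ leaves this range, which has probability $2^{-m-2}$. So order $2^m$ observations are needed to exclude this one competitor. With $P-1$ unit columns in place of $e_2,e_3$ there are many such competitors, and this produces the factor $\sqrt P$ in (3).

## III. The Number of Observations Needed for Identifiability

**Theorem III.1.** *Let $\Omega$ be any real alphabet with $k$ letters, let the entries of $S$ be independent and uniform, and assume $ASB(A)>0$. For a suitable $C=C(k)$, put*

$$T_+:=\Big\lceil C(m+1)^{3+\log_2k}(\log N)^{3/2}\big(N+\sqrt N\,k^m\big)\Big\rceil,\qquad m=m(A).$$

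*Then*

$$\mathbf P\big((A,S)\text{ is not identifiable}\big)\le2^{-\lfloor T/T_+\rfloor}.$$

The proof is given in Section V. Since $\mathbb K$ is countable, the single mixtures with at least $j$ relations lie in countably many subspaces of codimension $j$. So the theorem also limits the dimension of the set of weights that need a given number of observations.

Call a matrix *stochastic* if its entries are positive and its rows sum to one.

**Theorem III.2.** *Let $\Omega$ be equally spaced and let the entries of $S$ be independent and uniform. Let $N\ge3$, $P\ge1$ and $m\ge0$ satisfy $P+m\le N$. There is a stochastic $A\in\mathbb R^{P\times N}$ of rank $P$, with $ASB(A)>0$ and $m(A)\le m$, for which the following holds. If*

$$T\le c\big(N+\sqrt{N-m}\;k^m\big),$$

*then, with probability at least $3/4$, we have $AS=BS'$ for some $S'\in\Omega^{N\times T}$ and some stochastic $B$ with $ASB(B)>0$ that is not a column permutation of $A$.*

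The proof is in Appendix D. Both matrices give the data the same likelihood $k^{-NT}$.

**Corollary III.3.** *Let $\Omega$ be equally spaced, $N\ge3$, $1\le P\le N$, and $R=N+\sqrt P\,k^{N-P}$. For independent uniform sources,*

$$cR\le\sup_AT^*(A)\le CR(\log R)^{5+\log_2k},$$

*where $A$ ranges over the $P\times N$ matrices of rank $P$ with $ASB(A)>0$. The same bounds hold if $A$ ranges over the single mixtures with $ASB(A)>0$ and $m(A)\le N-P$. The upper bound holds for every alphabet with $k$ letters.*

*Proof.* Apply both theorems with $m=N-P$, noting that $T_+$ increases with $m$. Then use $N\le P(m+1)$, $m+1\le C\log R$ and $N\le R$. ∎

## IV. Stability of the Set of Mixture Values

For a competitor $(B,b_0)$ define

$$\mathcal B:=b_0+B\Omega^N,\qquad \rho:=\mathbf P(As\notin\mathcal B).$$

It explains $T$ observations with probability $(1-\rho)^T$. If $ASB(A)>0$, every atom of $As$ has mass $k^{-N}$, and every atom of $b_0+Bs$ has at least that mass. Hence

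$$\rho=\mathrm{TV}(As,\,b_0+Bs). \tag{5}$$

The obvious lower bound on a nonzero $\rho$ is $k^{-N}$. The next theorem replaces $N$ by $m$, up to a polynomial factor in $m$. It does not need (2).

**Theorem IV.1.** *Let $A,B\in\mathbb R^{P\times N}$ and $m=m(A)$. If $(B,b_0)$ is not a relabelling of $(A,0)$, then*

$$\mathrm{TV}(As,\,b_0+Bs)\ge\gamma:=c\,k^{-m}(m+1)^{-1-\log_2k}.$$

The proof, in Appendix A, projects out columns of $A$ for as long as the two laws remain different. When this stops, only $m+\log_2(m+1)+O(1)$ sources are left. We then compare the smallest mixture values, in the spirit of [1].

There may be exponentially many competitors with small $\rho$. The next theorem shows that they have short descriptions, and that changing many columns increases $\rho$. For a sufficiently large $C$, put

$$n_0:=\min\big\{N,\ \lceil C(m+1)^2\log N\rceil\big\}.$$

Let $\Theta$ be the set of numbers $\omega-\sum_{j=1}^N\delta_j\omega_j$ with $\omega,\omega_j\in\Omega$ and $\delta_j\in\Omega-\Omega$. The summands take at most $k^3$ values, so $|\Theta|\le N^C$.

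**Theorem IV.2.** *Assume $ASB(A)>0$ and $0<\rho\le1/(4k)$. After relabelling $(B,b_0)$, there are a set $J$ of at most $n_0$ indices, a matrix $M$ and a vector $\kappa$ such that:*

1. *$B=AM$, and each column of $M$ has at most $C(m+1)$ nonzero entries, all in $\Omega-\Omega$;*
2. *$b_0=A\kappa$, where $\kappa\in\Theta^N$ vanishes outside $J$;*
3. *the number $w$ of indices $i\notin J$ with $b_i\ne a_i$ satisfies*

$$\rho\ge c\min\big\{1,\ k^{-m}\sqrt{w/n_0}\big\}.$$

The proof is in Appendix B.

## V. Identifiability for Random Sources

Theorem IV.2 says nothing about competitors with large $\rho$, and these form a continuum. They are excluded all at once by the following result, proved in Appendix C.

**Proposition V.1.** *Assume $ASB(A)>0$ and $T\ge T_1:=\lceil CN(m+1)\log N\rceil$. For independent uniform sources, with probability at least $3/4$, every decomposition of $X$ has $\rho\le1/(4k)$.*

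*Proof of Theorem III.1.* First let $T=T_+\ge T_1$, and put $L=(m+1)\log N$. To each set $\mathcal B$ with $0<\rho\le1/(4k)$ assign a value $w\in\{0,\dots,N\}$ from Theorem IV.2.

Such a set is determined by $J$, by $\kappa$, and by the positions and entries of at most $n_0+w$ columns of $M$. Hence at most $\exp(C(n_0+w)L)$ sets have a given value $w$. By (5) and Theorems IV.1 and IV.2, each of them satisfies

$$\rho\ge\rho_w:=\max\Big\{\gamma,\ c\min\big\{1,k^{-m}\sqrt{w/n_0}\big\}\Big\}.$$

If $w\le n_0$, then $(n_0+w)/\rho_w\le2n_0/\gamma$. If $w>n_0$, then $(n_0+w)/\rho_w\le C(N+k^m\sqrt{n_0N})$. Since $n_0\le\sqrt{n_0N}\le C(m+1)\sqrt{N\log N}$, in both cases

$$\frac{(n_0+w)L}{\rho_w}\le C(m+1)^{3+\log_2k}(\log N)^{3/2}\big(N+\sqrt N\,k^m\big).$$

Choose the constant in $T_+$ large enough. The probability that one of these sets contains all observations is then at most

$$\sum_{w=0}^N\exp\big(C(n_0+w)L-T\rho_w\big)\le\sum_{w\ge0}e^{-w-2}<\tfrac14 .$$

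Together with Proposition V.1, this shows that with probability at least $1/2$ every decomposition has $\rho=0$. By (5) and Theorem IV.1, such a decomposition can be relabelled so that $(B,b_0)=(A,0)$. Then $S'=S$ by (2).

For general $T$, form $\lfloor T/T_+\rfloor$ disjoint batches of $T_+$ observations. The batches are independent. If one of them is identifiable, it determines $(B,b_0)$ up to relabelling, and (2) then determines all sources. ∎

Independence over time can be relaxed.

**Corollary V.2.** *Assume $ASB(A)>0$. Let the columns of $S$ form a Markov chain on $\Omega^N$ whose law after $t_*$ steps, from any state, is within $1/(4T_+)$ of the uniform law in total variation. Then*

$$\mathbf P\big((A,S)\text{ is not identifiable}\big)\le(3/4)^{\lfloor(T-1)/(t_*T_+)\rfloor}.$$

*Proof.* Keep the columns $1+t_*,1+2t_*,\dots$ and group them into batches of size $T_+$. Given the past, a batch is within $1/4$ of an independent uniform sample in total variation. It is therefore identifiable with conditional probability at least $1/4$. ∎

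For $N$ independent copies of a fixed irreducible, aperiodic chain with uniform stationary law, one may take $t_*=O(m+\log N)$, with a constant depending on the chain.

## VI. Unknown Number of Sources

An explanation of $X$ can always be padded with further sources. It is therefore natural to consider the least number $\hat N$ of sources for which $X$ has a decomposition.

**Corollary VI.1.** *For independent uniform sources and $ASB(A)>0$,*

$$\mathbf P(\hat N\ne N)\le4^{-\lfloor T/T_1\rfloor}.$$

*Proof.* Pad a decomposition with fewer than $N$ sources by zero columns. It has $|\mathcal B|\le k^{N-1}$, so $\rho\ge1/2$. Apply Proposition V.1 to disjoint batches. ∎

Thus $O(N^2\log N)$ observations always suffice to count the sources in this model, although separating them may require order $k^N$. Since Definition II.1 allows zero columns, Theorem III.1 also gives uniqueness of the decomposition with the fewest sources when $N$ is unknown.

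## VII. Conclusions

For noiseless mixtures of independent uniform sources satisfying (2), we have bounded the sample size for identifiability in terms of the number of relations among the mixing weights. For equally spaced alphabets the bound is sharp in the worst case, up to polylogarithmic factors, for every number of mixtures.

We have not determined those factors, nor the worst case for unequally spaced alphabets, which may be smaller. The results concern uniqueness. They give neither an efficient algorithm nor a quantitative tolerance to noise.

## Appendix: Proofs

We use the following case of the Kolmogorov–Rogozin inequality [16]. There is an absolute constant $C_0$ such that, if $\xi_1,\dots,\xi_w$ are independent, finitely valued real random variables whose atoms have mass at most $1/2$, then

$$\max_x\mathbf P(\xi_1+\dots+\xi_w=x)\le C_0/\sqrt w. \tag{6}$$

### A. Proof of Theorem IV.1

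In the next two lemmas the weights lie in an arbitrary $\mathbb K$-vector space. Since $\mathbb K$ is infinite, there is a linear map to $\mathbb K\subset\mathbb R$ that is injective on any prescribed finite set. It therefore suffices to prove the lemmas for real weights.

**Lemma A.1.** *If $\sum_{i\le N}a_is_i$ and $b_0+\sum_{j\le N}b_js_j$ have the same law, then $(B,b_0)$ is a relabelling of $(A,0)$.*

*Proof.* The function $\psi(t)=\log\mathbf Ee^{ts_1}$ is analytic on $\mathbb R$ and grows at most linearly. Whenever its $n$th Taylor coefficient at zero is nonzero and $n\ge2$, equality of the laws gives $\sum_ia_i^n=\sum_{j\ge1}b_j^n$.

The even part of $\psi$ is nonconstant and grows at most linearly, so it is not a polynomial. Hence the power sums agree for infinitely many even $n$. Comparing dominant terms shows that the multisets $\{|a_i|\}$ and $\{|b_j|\}$ agree.

If the odd part of $\psi$ is a polynomial, it is linear, and then $\Omega$ is symmetric. So for asymmetric $\Omega$ the power sums also agree for infinitely many odd $n$, which determines the signs.

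We may thus relabel so that $B=A$. A finitely supported law is not invariant under a nonzero translation, so then $b_0=0$. ∎

**Lemma A.2.** *Let $Y=\sum_{i\le n}\alpha_is_i$ and $Y'=\beta_0+\sum_{j\le n'}\beta_js_j$ have different laws, where all $\alpha_i$ and all $\beta_j$ with $j\ge1$ are nonzero. With $\theta=k^{-n}$,*

$$\mathrm{TV}(Y,Y')\ge\frac{\theta}{16\log(4/\theta)}.$$

*Proof.* Let $\varepsilon=\mathrm{TV}(Y,Y')$. We may assume $\varepsilon<\theta/2$. Let $y$ be the minimum of $Y$. Then $\mathbf P(Y=y)=\theta$, so

$$\mathbf P(Y'=y)>\theta/2,\qquad\mathbf P(Y'<y)\le\varepsilon.$$

Suppose $y$ is also the minimum of $Y'$. Then $|k^{-n'}-\theta|<\theta/2$, which forces $n'=n$. All probabilities are then multiples of $\theta$, so $\varepsilon\ge\theta$, a contradiction.

Call a coordinate $j$ *active* if $\beta_js_j$ is not at its minimum, and let $U$ count the active coordinates. We have just shown that $U\ge1$ on $\{Y'=y\}$. Resetting an active coordinate to its minimizing letter gives a vector with $Y'<y$. This vector and $j$ determine the original one. Double counting gives

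$$\mathbf E\big[U\,\mathbf 1_{Y'=y}\big]\le n'\varepsilon.$$

If $n'\le8\log(4/\theta)$, the left side exceeds $\theta/2$ and the claim follows. Otherwise, $U$ is binomial with mean at least $n'/2$, and Hoeffding's inequality gives $\mathbf P(U<n'/4)\le e^{-n'/8}\le\theta/4$. The left side is then at least $n'\theta/16$, which again suffices. ∎

**Lemma A.3.** *Let $\nu$ be a nonzero, finitely supported real function on a $\mathbb K$-vector space. Suppose its sum vanishes on every line parallel to any of $r\ge1$ independent vectors $u_1,\dots,u_r$. Then $\nu$ is positive at no fewer than $2^{r-1}$ points.*

*Proof.* This is clear for $r=1$. For $r>1$, a line parallel to $u_r$ through one support point contains a second one. The two lie in different cosets of $\operatorname{span}(u_1,\dots,u_{r-1})$. Apply induction to the restriction of $\nu$ to each of these cosets. ∎

*Proof of Theorem IV.1.* By Lemma A.1 the two laws differ. Among the $\mathbb K$-subspaces spanned by columns of $A$, including $\{0\}$, choose a maximal one $W$ modulo which the laws still differ.

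Let $r=N-m-\dim W$, and let $n$ count the columns of $A$ outside $W$. Since $W$ contains at least $\dim W$ columns, $n\le m+r$.

From now on work modulo $W$. Choose $r$ independent columns $u_1,\dots,u_r$ of $A$. By maximality, the two laws agree modulo each line $\mathbb Ku_l$.

Let $[v]$ be the point mass at $v$ if $\Omega$ is asymmetric, and the sum of the point masses at $v$ and $-v$ otherwise. Put

$$\nu=\sum_{i=1}^N[a_i]-\sum_{j=1}^N[b_j].$$

Lemma A.1, applied modulo $\mathbb Ku_l$, shows that $\nu$ sums to zero on every line parallel to $u_l$.

If $\nu=0$, the two laws differ by a nonzero translation. This translation lies in every $\mathbb Ku_l$, so $r\le1$.

If $\nu\ne0$, it can be positive only at $0$ and at the points $\pm a_i$. Lemma A.3 gives $2^{r-1}\le2n+1\le2(m+r)+1$.

In both cases $2^r\le C(m+1)$. Hence $n\le C(m+1)$ and $k^{-n}\ge c\,k^{-m}(m+1)^{-\log_2k}$. Now apply Lemma A.2 modulo $W$, omitting zero weights. Passing to a quotient cannot increase total variation distance, so the theorem follows. ∎

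### B. Proof of Theorem IV.2

We first show that a variable with few values cannot be nearly invariant under a long random walk.

**Lemma A.4.** *Let the real random variable $Y$ take at most $L$ values, and put $\varphi(h)=\mathrm{TV}(Y+h,Y)$. Let $D=\sum_{i\le w}d_i(s_i-s_i')$, where $w\ge1$, the $d_i$ are nonzero reals, and the $s_i,s_i'$ are independent and uniform on $\Omega$. Then*

$$\mathbf E\varphi(D)\ge c\min\{1,\sqrt w/L\}.$$

*Proof.* Put $\varepsilon=\mathbf E\varphi(D)$. Let $q$ be the least number with $\mathbf P(|D|\le q)>1/2$. Then $\mathbf P(|D|\ge q)\ge1/2$, and $q>0$ because $\mathbf P(D=0)\le1/2$. So some $h$ satisfies $|h|\ge q$ and $\varphi(h)\le2\varepsilon$.

Let $D_0$ have the law of $D$ conditioned on $|D|\le q$. Let $u$ be uniform on $\{0,\dots,n-1\}$, where $n=\lceil4C_0L/\sqrt w\rceil$. Take $Y,D_0,u$ independent and put $D_1=D_0+3uh$.

The intervals $3uh+[-q,q]$ are disjoint. By (6), every atom of $D_1$ therefore has mass at most $2C_0/(n\sqrt w)\le1/(2L)$. Thus $Y+D_1$ lies in the support of $Y$ with probability at most $1/2$, and so $\mathbf E\varphi(D_1)\ge1/2$.

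On the other hand, $\varphi$ is subadditive and $\mathbf E\varphi(D_0)\le2\varepsilon$, so $\mathbf E\varphi(D_1)\le6n\varepsilon$. Hence $\varepsilon\ge1/(12n)$. ∎

*Proof of Theorem IV.2.* Let $G=\{s:As\in\mathcal B\}$. For $s\in G$ choose $\Phi(s)\in\Omega^N$ with

$$As=b_0+B\Phi(s). \tag{7}$$

By (2), $\Phi$ is injective. Both $G$ and $\Phi(G)$ have density $1-\rho$ in $\Omega^N$.

*Step 1: each column of $B$ is a sparse combination of columns of $A$.* Choose an integer $\ell\le C(m+1)$ with $k^{2m+2}(1-1/k)^\ell\le1/8$. Call a vector *short* if it has at most $\ell$ nonzero entries.

Let $J_0$ be the union of the supports of all $z\in\mathbb K^N$ that satisfy $Az=0$ and have at most $2\ell$ nonzero entries. At most $m$ of these vectors span all of them, so $|J_0|\le2\ell m$. Any two short solutions in $\mathbb K^N$ of an equation $Az=h$ agree outside $J_0$.

Fix $j$. For a fraction at least $1-k\rho\ge3/4$ of all $s$, we have $s\in G$, and all $k$ vectors obtained by varying coordinate $j$ of $\Phi(s)$ lie in $\Phi(G)$. Let $s^\omega$ be the preimage of the one whose $j$th coordinate is $\omega$. With $\omega_*=\Phi(s)_j$,

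$$A(s^\omega-s)=(\omega-\omega_*)b_j.$$

At most $k^{2m+2}$ vectors $\delta\in(\Omega-\Omega)^N$ satisfy $A\delta\in(\Omega-\Omega)b_j$. If $\delta$ is not short, then $\mathbf P(s+\delta\in\Omega^N)\le(1-1/k)^\ell$. So for a fraction at least $5/8$ of all $s$, the vectors $s^\omega$ exist and all differences $s^\omega-s$ are short.

Let $y$ be the common restriction, outside $J_0$, of the short solutions of $Az=b_j$. For the vectors $s$ just described,

$$s_i^\omega=s_i+(\omega-\omega_*)y_i\in\Omega\qquad(\omega\in\Omega,\ i\notin J_0).$$

If $y_i\ne0$, this affine function of $\omega$ permutes $\Omega$. So either $y_i=1$ and $s_i=\omega_*$, or $\Omega$ is symmetric, $y_i=-1$ and $s_i=\tau-\omega_*$.

If $y$ had two nonzero entries, one coordinate of $s$ would be a fixed function of another on a set of density at least $5/8$. This is impossible, since such a set has density at most $1/k$.

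Take $s^1-s^0$, for one such $s$, as column $j$ of $M$. Doing this for every $j$ gives $B=AM$ and assertion 1. Moreover, outside $J_0$ each column of $M$ has at most one nonzero entry, and that entry is $\pm1$.

*Step 2: most sources are unchanged.* For $s\in G$ put $\kappa(s)=s-M\Phi(s)\in\Theta^N$. By (7), $A\kappa(s)=b_0$. So $\kappa(s)$ takes at most $Q=|\Theta|^m$ values.

Call a value *frequent* if it has probability at least $\rho/Q$. The event

$$E=\{s\in G:\kappa(s)\text{ is frequent}\}$$

has probability at least $1-2\rho>0$. By (5) and Theorem IV.1, $\log(Q/\rho)\le C(m+1)\log N$.

Fix a frequent value $\kappa$. Call $i\notin J_0$ *matched* if row $i$ of $M$ has exactly one nonzero entry $M_{ij}$ and $\kappa_i+M_{ij}\Omega=\Omega$. We count the unmatched indices outside $J_0$.

- If row $i$ vanishes, then $\kappa(s)=\kappa$ forces $s_i=\kappa_i$. There are at most $\log(Q/\rho)/\log k$ such indices.
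- If row $i$ is nonzero and unmatched, then $\mathbf P(\kappa_i+(Ms')_i\in\Omega)\le1-k^{-2}$ for uniform $s'\in\Omega^N$. With one nonzero entry this is clear. With more, two of the summands already have at least $2k-1>k$ possible sums. These rows have disjoint supports, so the events are independent. The map $\Phi$ sends $\{s\in G:\kappa(s)=\kappa\}$ injectively into their intersection. So there are at most $k^2\log(Q/\rho)$ such indices.

Choose at most $m+1$ frequent values whose affine span contains all frequent values. Let $J$ consist of $J_0$ and the indices that are unmatched for one of the chosen values. Then $|J|\le n_0$.

For $i\notin J$, let $j(i)$ be the position of the nonzero entry in row $i$. The map $i\mapsto j(i)$ is injective. The sign of $M_{i,j(i)}$ determines $\kappa_i$ for all chosen values, and hence for all frequent values. Thus on $E$ we have $s_i=\Phi(s)_{j(i)}$ or $s_i=\tau-\Phi(s)_{j(i)}$, according to this sign.

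Relabel $(B,b_0)$, and with it $M$ and $\Phi$, so that $j(i)=i$ and $M_{ii}=1$ for $i\notin J$. Then

$$\Phi(s)_i=s_i\qquad(s\in E,\ i\notin J). \tag{8}$$

For any $s\in E$, the recomputed vector $s-M\Phi(s)$ satisfies assertion 2. For $i\notin J$, column $i$ of $M$ is supported on $J_0\cup\{i\}$. Therefore

$$d_i:=a_i-b_i\in V:=\operatorname{span}_{\mathbb K}\{a_j:j\in J\}.$$

*Step 3: changed columns accumulate.* We may assume $w\ge1$. Let $A_J,B_J$ be the submatrices of columns in $J$, and put

$$\mathcal C=A_J\Omega^J,\qquad\mathcal C'=b_0+B_J\Omega^J,\qquad Z=\sum_{i\notin J}d_is_i.$$

By (7) and (8), $A_Js_J+Z\in\mathcal C'$ on $E$. Since $A_Js_J$ is uniform on $\mathcal C$ and independent of $Z$,

$$\mathbf E\,|(\mathcal C+Z)\setminus\mathcal C'|\le2\rho|\mathcal C|.$$

Also $|\mathcal C'|\le|\mathcal C|$, so $|\mathcal C'\setminus(\mathcal C+Z)|\le|(\mathcal C+Z)\setminus\mathcal C'|$. For an independent copy $Z'$ of $Z$ it follows that

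$$\mathbf E\,\frac{|(\mathcal C+Z-Z')\setminus\mathcal C|}{|\mathcal C|}\le4\rho. \tag{9}$$

The ratio in (9) is the total variation distance between the law of $A_Js_J$ and its translate by $Z-Z'$.

Choose a basis of $V$ from the columns of $A_J$. At most $m$ columns are left out, so every coordinate functional takes at most $k^{m+1}$ values on $\mathcal C$. There are at most $n_0$ such functionals, so one of them, say $\lambda$, is nonzero on at least $w/n_0$ of the $d_i$.

Apply Lemma A.4 to $Y=\lambda(A_Js_J)$ and $D=\lambda(Z-Z')$. By (9), $\mathbf E\varphi(D)\le4\rho$, which gives assertion 3. ∎

### C. Proof of Proposition V.1

Row spaces in this subsection are taken over $\mathbb K$.

**Lemma A.5.** *There is $T_0\le CN\log N$ such that, with probability at least $7/8$, the matrix $S_0$ of the first $T_0$ source vectors has these properties:*

1. *$S_0Z=I_N$ for an integer matrix $Z$ whose entries are at most $N^C$ in absolute value;*
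2. *at most $N^C$ vectors in the row space of $S_0$ have all entries in $\Omega-\Omega$.*

*Proof.* Put $H=2kN$ and $b=\lceil\log_2(100NH^2)\rceil$. Fix a source $i$. By a Chernoff bound, with probability at least $1-1/(100N)$, the first $CN\log N$ columns contain $b$ disjoint blocks of $H$ columns in which $S_{it}\in\{0,1\}$. Condition on the set of columns with $S_{it}\in\{0,1\}$ and on all other rows. The entries of row $i$ in these blocks are then independent fair bits.

In one block, consider the at most $kN$ indicator vectors $(\mathbf 1_{S_{jt}=\omega})_t$ with $j\ne i$ and $\omega\in\Omega$. Their inner products with a vector in $\{0,\dots,H\}^H$ take at most $(H^2+1)^{kN}<(H+1)^H$ joint values. So some nonzero integer vector $z$ with $\|z\|_\infty\le H$ is orthogonal to all of them, and hence to all rows $j\ne i$. Choose it with coprime entries, without looking at row $i$.

The integer $q=\sum_tz_tS_{it}$ satisfies $|q|\le H^2$. For every prime $p$, it is divisible by $p$ with probability at most $1/2$. The $b$ blocks give independent integers $q_1,\dots,q_b$. If their greatest common divisor is not $1$, some prime $p\le H^2$ divides all of them. This has probability at most $H^22^{-b}\le1/(100N)$.

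Otherwise $\sum_ly_lq_l=1$ for some integers $y_l$. Reducing all but one coefficient modulo a nonzero $q_l$, we may assume $|y_l|\le bH^2$. The same combination of the vectors $z$ is column $i$ of $Z$. A union bound over $i$ gives property 1, except with probability $1/50$.

If $uS_0$ has entries in $\Omega-\Omega$, then each entry of $u=(uS_0)Z$ is an integer combination of letters with coefficients bounded by $N^C$. So these entries lie in a fixed set of size at most $N^C$, and there are at most $N^{CN}$ candidates $u$.

By (6), a candidate with more than $(2C_0k^2)^2$ nonzero entries satisfies $\mathbf P(us\in\Omega-\Omega)\le1/2$. A further $CN\log N$ columns therefore exclude all such candidates, except with probability $1/10$. We extend $Z$ by zeros on these columns. The remaining candidates have bounded support, so there are at most $N^C$ of them. ∎

*Proof of Proposition V.1.* It suffices to take $T=T_1$. Condition on a matrix $S_0$ as in Lemma A.5.

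*Step 1: few source matrices fit the first $T_0$ observations.* Consider a decomposition, and let $S_0'$ be the first $T_0$ columns of $S'$. Let $\mathcal R$ be the row space of $S_0$. Let $\mathcal R'$ be spanned by $\mathbf 1^\top$ and the rows of $S_0'$.

Apply all $\mathbb K$-linear maps $\mathbb R^P\to\mathbb K$ to the columns of the identity $AS_0=BS_0'+b_0\mathbf 1^\top$. Since $S_0$ has rank $N$, this shows

$$\dim(\mathcal R\cap\mathcal R')\ge N-m. \tag{10}$$

As $\dim\mathcal R'\le N+1$, we have $\mathcal R'\subset\mathcal R+W$, where $W$ is spanned by $m+1$ vectors of $\Omega^{T_0}$. There are at most $k^{(m+1)T_0}$ choices of these vectors.

Fix $W$. The linear map $y\mapsto y-yZS_0$ has kernel $\mathcal R$, so it maps $\mathcal R+W$ to a space of dimension at most $m+1$. For $y\in\Omega^{T_0}$, every entry of the image is an integer combination of products of two letters, with coefficients bounded by $N^C$. So the vectors of $(\mathcal R+W)\cap\Omega^{T_0}$ have at most $N^{C(m+1)}$ images. By property 2, each image comes from at most $N^C$ of them.

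Consequently $S_0'$ belongs to a list, depending only on $S_0$, of at most

$$k^{(m+1)T_0}N^{C(m+1)N}\le\exp\big(CN(m+1)\log N\big)$$

matrices.

*Step 2: the other observations exclude large $\rho$.* Call a decomposition *reduced* if $\mathbf 1^\top$ and the nonzero rows of $S'$ are linearly independent, and $b_j=0$ whenever row $j$ vanishes.

If some decomposition has $\rho>1/(4k)$, then so does a reduced one. Indeed, if it is not reduced, express its dependent rows through the others and $\mathbf 1^\top$, and then replace those rows and their weights by zero. The result has a zero column, and hence $\rho\ge1/2$ by (2).

By (10), the matrix formed by $S'$ and $\mathbf 1^\top$ attains its rank on the first $T_0$ columns together with $m+1$ further ones. In a reduced decomposition, $(B,b_0)$ is determined by $X$ and $S'$ on these columns.

Specify $S_0'$, the $m+1$ further positions, and the columns of $S'$ at those positions. There are at most

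$$\exp\big(CN(m+1)\log N\big)\,(Tk^N)^{m+1}$$

specifications. Each yields at most one pair $(B,b_0)$, and this pair is independent of the other $T-T_0-m-1$ observations. If it has $\rho>1/(4k)$, it explains all of them with probability at most $\exp(-(T-T_0-m-1)/(4k))$.

For a sufficiently large constant in $T_1$, the union bound is at most $1/8$. Adding the failure probability of Lemma A.5 completes the proof. ∎

### D. Proof of Theorem III.2

Stochastic matrices have equal row sums, so we may take $\Omega=\{0,\dots,k-1\}$. Put

$$n=\max\{N-m-1,\,2\},\qquad h=N-n,\qquad L=k^h.$$

Then $n+1\ge N-m\ge P$, $h\ge1$, and $m-1\le h\le m+1$.

Choose positive vectors $v_0,\dots,v_n\in\mathbb R^P$ that are independent over $\mathbb Q$, span $\mathbb R^P$ over $\mathbb R$, and satisfy $v_j>v_0$ entrywise for $j\ge1$. Let

$$A=(v_0,\,kv_0,\,\dots,\,k^{h-1}v_0,\;v_1,\dots,v_n).$$

Rescale the coordinates of $\mathbb R^P$ so that $A$ is stochastic. It has rank $P$, satisfies (2), and has $m(A)=h-1\le m$.

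If $T\le N-2$, some $u\ne0$ satisfies $u^\top S=0$ and $u^\top\mathbf 1=0$. For small $\varepsilon>0$, the matrix $B=A+\varepsilon\mathbf 1u^\top$ has all required properties. Since $N-2\ge N/3$ and $\sqrt n\,L\ge c\sqrt{N-m}\,k^m$, it remains to treat $T\le c\sqrt n\,L$.

Let $\delta\in\{0,\pm1\}^n$ be nonzero with $\sum_j\delta_j=0$. Obtain $B$ from $A$ by replacing each $v_j$, $j\ge1$, by $v_j+\delta_jv_0$. Then $B$ is stochastic, satisfies (2), and is not a column permutation of $A$.

Observation $t$ equals $y_tv_0+\sum_j\sigma_{jt}v_j$, where $y_t$ is uniform on $\{0,\dots,L-1\}$ and $\sigma_t\in\Omega^n$. The matrix $B$ explains it if $0\le y_t-\delta^\top\sigma_t\le L-1$. It therefore suffices to find $\delta$ with

$$|\delta^\top\sigma_t|\le d_t:=\min\{y_t,\,L-1-y_t\}\qquad\text{for all }t. \tag{11}$$

If $n\le10$, take $\delta=(1,-1,0,\dots,0)$. Then (11) fails with probability at most $2kT/L$, which is at most $1/4$ for small $c$.

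Now let $n>10$. Fix the data and draw $\eta$ uniformly from $\{0,1\}^n$. Put

$$R_t=\Big\lfloor\frac{\sum_j(\eta_j-\frac12)\sigma_{jt}}{d_t+1}+\frac12\Big\rfloor.$$

Rounding at most doubles the absolute value, so $\mathbf E_\eta R_t^2\le k^2n/(d_t+1)^2$.

An integer variable $R$ with $\mathbf ER^2\le v$ has entropy

$$\mathsf H(R)\le C\min\{v^{3/4},v^{1/4}\}.$$

Indeed, $\mathbf E|R|\le\mu:=\min\{v,\sqrt v\}$. Comparison with the geometric law gives $\mathsf H(|R|)\le\log(1+\mu)+\mu\log(1+1/\mu)$, and the sign adds at most $\min\{1,\mu\}\log2$.

Each value of $d_t$ has probability at most $2/L$. Averaging over the data,

$$\mathbf E\sum_t\mathsf H(R_t)\le\frac{CT}{L}\sum_{d\ge1}\min\Big\{\Big(\frac{k\sqrt n}{d}\Big)^{3/2},\Big(\frac{k\sqrt n}{d}\Big)^{1/2}\Big\}\le\frac{CT\sqrt n}{L}\le\frac n{16}$$

for small $c$. By Markov's inequality, $\sum_t\mathsf H(R_t)\le n/4$ with probability at least $3/4$. In that case the vector $(\sum_j\eta_j,R_1,\dots,R_T)$ has entropy at most

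$$\log(n+1)+n/4<n\log2.$$

So two distinct vectors $\eta,\eta'$ give it the same value. Their difference $\delta$ is nonzero, sums to zero, and satisfies $|\delta^\top\sigma_t|<d_t+1$ for every $t$. Since $\delta^\top\sigma_t$ is an integer, this is (11). ∎
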